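\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\train}{\mathrm{train}}
\newcommand{\calib}{\mathrm{cal}}
\newcommand{\neff}{n_{\mathrm{eff}}}

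\title{Coverage of multi-source conformal prediction:\\ a short proof via cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data come from several sources, a prediction set can be calibrated on whichever source is best represented near the test point. \citet{hcc2026} turned this idea into Multi-Source Randomly Localized Conformal Prediction (MS-RLCP) and proved a finite-sample coverage theorem for it under covariate shift. We give a short, self-contained proof of that theorem, in both its Lipschitz and its general form. We subtract from the test density the multiple of the selected source's density that leaves a remainder with local mean zero. The positive and negative parts of this remainder have a common mean, which bounds the loss of coverage, and one of the two parts vanishes at the localization point. This observation replaces the two longest lemmas of the original analysis. The proof needs no additional assumptions, and it gives a smaller localization error and a smaller threshold for poorly represented regions.
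\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction, multiple sources, covariate shift, random localization, envelope distribution

\section{Introduction}

Conformal prediction \citep{vovk2005} calibrates a predictor on data that are exchangeable with the test point. If the data were collected at several sites, each serving its own population, it may be that no site resembles the test population as a whole. Even so, each part of the test population may be well represented at some site.

The \texttt{MS-RLCP} method of \citet{hcc2026} exploits this. It perturbs the test feature, picks the source with the most mass near the perturbed point, and calibrates locally on that source. The main theorem of that paper bounds the resulting loss of coverage in terms of the smoothness of the source and test densities relative to their envelope. The reason to expect such a bound is simple: on a small neighborhood these densities are nearly constant, and hence nearly proportional. The existing proof takes several pages to quantify this. We therefore ask: \emph{can local proportionality be turned directly into the coverage bound, with no loss in constants or generality?} We show that it can.

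\subsection{Problem setup}

Features take values in $\cX\subseteq\R^d$ and responses in $\cY$. For $k\in[K]=\{1,\dots,K\}$, source $k$ holds an i.i.d.\ sample $\cD_k$ from $P_k=P_{k,X}\times P_{Y\mid X}$, and $n$ denotes the total sample size. The test pair $(X_{n+1},Y_{n+1})$ has law $P_{\test,X}\times P_{Y\mid X}$, with the same conditional law $P_{Y\mid X}$. The $K$ samples and the test pair are mutually independent. Given $\alpha\in(0,1)$, we want to bound from above
\[
\P\bigl(Y_{n+1}\notin\hat C_n(X_{n+1})\bigr)-\alpha,
\]
where $\hat C_n$ is the \texttt{MS-RLCP} set. The probability averages over the data, the test pair and the randomization of the method.

\subsection{Related work}

We review the results closest to ours and record which ideas we take from them.

\paragraph{Conformal prediction with several sources.}
\citet{lu2023} and \citet{yang2026} give guarantees for test laws that are mixtures of the sources. \citet{hcc2026} go beyond mixtures. The method, the envelope distribution and the theorem studied here are theirs (Theorem~3.3 of their paper is the Lipschitz form and Theorem~B.1 the general form), and theirs is the only earlier proof we know. We keep two of its ideas. One is to split according to whether the selected source has more than half the largest local mass. The other is that the envelope forces this largest mass to be large.

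\paragraph{Localized conformal prediction.}
Randomly localized conformal prediction (RLCP) is due to \citet{hore2025}, who also analyze it under smooth covariate shift from a single source. Its validity is usually deduced from that of weighted conformal prediction \citep{tibshirani2019}; see \citet{angelopoulos2024}, and \citet{barber2025} for a unifying framework. \citet{min2026} and \citet{conrad2026} study the conditional coverage of single-source RLCP under assumptions on the score distribution. We prove the validity statement that we need directly, by the weighted rank argument of \citet{harrison2012}.

\paragraph{Coverage under misspecified weights.}
\citet{lei2021} show that weighted conformal prediction loses at most half the $L_1$ error of its normalized weights. Our inequality \eqref{eq:cancel} is a local version of this principle. We express coverage under a shift as a linear moment condition, a viewpoint developed by \citet{gibbs2025}.

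\subsection{Our approach}\label{sec:approach}

Fix the perturbed test feature $z$, and let $\E_z$ denote the local average under the envelope. Write $g$ for the test density, $g_{\hat k}$ for the density of the selected source, and $\psi(x)\in[0,1]$ for the miscoverage at $x$. Calibration gives $\E_z[g_{\hat k}(\psi-\alpha)]\le0$. Choose $\lambda\ge0$ so that $\varphi=g-\lambda g_{\hat k}$ has mean zero. Then
\[
\E_z[g(\psi-\alpha)]\le\E_z[\varphi\psi]\le\E_z\varphi_+=\E_z\varphi_-.
\]
One of $\varphi_+$ and $\varphi_-$ vanishes at $z$. The right side is therefore at most the Lipschitz constant of $\varphi$ times the mean distance to $z$, and only $\lambda$ remains to be bounded. This route has three advantages.
\begin{itemize}
\item \textbf{Fewer objects.} The test law and the source law are compared through one function of one variable. No independent copies or randomly indexed densities are needed.
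\item \textbf{No imported theorems.} Calibration and source selection take one paragraph each, and both are proved from first principles.
\item \textbf{Full strength.} Both forms of the theorem follow from the display above, and every error term is at most its counterpart in \citet{hcc2026}.
\end{itemize}

\section{Multi-Source Randomly Localized Conformal Prediction}\label{sec:method}

We recall the method of \citet{hcc2026}. Let $H:\cX\times\cX\to[0,\infty)$ be a kernel such that each $H(x,\cdot)$ is a probability density with respect to a $\sigma$-finite measure $\mu$. Each $\cD_k$ is split in advance into a training part $\cD_{k,\train}$ of size $n_{k,\train}\ge1$ and a calibration part $\cD_{k,\calib}$. A score $s_k:\cX\times\cY\to\R$ is fitted on $\cD_{k,\train}$. We write $\cD_\train$ for all the training data.

\paragraph{Step I: Local calibration within each source.}
For $x,z\in\cX$, let $\hat C_k(x,z)=\{y:s_k(x,y)\le\hat q_k(x,z)\}$, where $\hat q_k(x,z)$ is the infimum of those $t\in\R$ for which
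\begin{equation}\label{eq:quantile}
\sum_{(X,Y)\in\cD_{k,\calib}}H(X,z)\one\{s_k(X,Y)\le t\}
\ge(1-\alpha)\Bigl(H(x,z)+\sum_{(X,Y)\in\cD_{k,\calib}}H(X,z)\Bigr),
\end{equation}
with $\inf\emptyset=+\infty$. This is the kernel-weighted $(1-\alpha)$-quantile of the calibration scores when the weight of $x$ is placed at $+\infty$.

\paragraph{Step II: Choice of source.}
With ties broken by a fixed rule, set
\[
\hat\mu_k(z)=\frac1{n_{k,\train}}\sum_{(X,Y)\in\cD_{k,\train}}H(X,z),
\qquad
\hat k(z)=\arg\max_{k\in[K]}\hat\mu_k(z).
\]
The method draws $\tilde X_{n+1}\sim H(X_{n+1},\cdot)$ and returns
$\hat C_n(X_{n+1})=\hat C_{\hat k(\tilde X_{n+1})}(X_{n+1},\tilde X_{n+1})$.

\section{Theoretical Guarantees}\label{sec:theory}

Smoothness is measured against the following reference law.

\begin{definition}[Envelope, \citealp{hcc2026}]
Let $f_k$ be the density of $P_{k,X}$ with respect to $\nu=\sum_jP_{j,X}$, and let $B=\int\max_kf_k\dd\nu$. The \emph{envelope distribution} $\bar P_X$ has $\nu$-density $B^{-1}\max_kf_k$.
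\end{definition}

The density of $P_{k,X}$ with respect to $\bar P_X$ is thus $g_k=Bf_k/\max_jf_j$, so that
\begin{equation}\label{eq:max}
\max_{k\in[K]}g_k=B\qquad\bar P_X\text{-almost everywhere}.
\end{equation}

\begin{assumption}\label{ass:main}
The law $P_{\test,X}$ has a density $g$ with respect to $\bar P_X$. Both $M:=\|g\|_\infty$ and $\|H\|_\infty$ are finite, the essential suprema being taken under $\bar P_X$ and $\bar P_X\otimes\mu$.
\end{assumption}

We write $\bar\E$ for expectation over $X\sim\bar P_X$ and $\tilde X\mid X\sim H(X,\cdot)$. We also set
\[
\mu_k(z)=\int H(x,z)\dd P_{k,X}(x),\qquad
\mu_*(z)=\max_{k\in[K]}\mu_k(z),\qquad
\neff=\min_{k\in[K]}n_{k,\train},
\]
and, for $0<\delta<1$,
\begin{equation}\label{eq:thresholds}
t_\delta=2\|H\|_\infty\sqrt{\frac{2\log(2K/\delta)}{\neff}},
\qquad
\tau_\delta=\min\Bigl\{t_\delta,\ \frac{12\|H\|_\infty\log(K/\delta)}{\neff}\Bigr\}.
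\end{equation}

\subsection{Finite-sample bound on coverage}

We state the Lipschitz form here. The general form, which makes no global smoothness assumption, is Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:lipschitz}
Let $\cX=\R^d$ and let Assumption~\ref{ass:main} hold. Suppose that $g,g_1,\dots,g_K$ are $L$-Lipschitz and that $\bar\E\|X-\tilde X\|_2<\infty$. Then, for every $\delta\in(0,1)$,
\[
\P\bigl(Y_{n+1}\in\hat C_n(X_{n+1})\bigr)
\ge1-\alpha-\delta
-L\Bigl(1+\frac{4M}{B}\Bigr)\bar\E\|X-\tilde X\|_2
-\P\bigl(\mu_*(\tilde X_{n+1})\le\tau_\delta\bigr).
\]
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. Taking $\delta=1/\neff$, and using $\tau_\delta\le t_\delta$ and $1+4M/B\le2(1+2M/B)$, we recover the original statement.

\begin{corollary}[Theorem~3.3 of \citealp{hcc2026}]\label{cor:original}
If, in addition, $\neff\ge2$, then
\begin{align*}
\P\bigl(Y_{n+1}\in\hat C_n(X_{n+1})\bigr)
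\ge{}&1-\alpha-\frac1{\neff}
-2L\Bigl(1+\frac{2M}{B}\Bigr)\bar\E\|X-\tilde X\|_2\\
&-\P\bigl(\mu_*(\tilde X_{n+1})\le t_{1/\neff}\bigr).
\end{align*}
\end{corollary}

The three error terms in Theorem~\ref{thm:lipschitz} arise as follows.

\smallskip
\noindent\textbf{(a)} The term $\delta$ pays for selecting a poor source at a point where some source has ample mass.

\medskip
\noindent\textbf{(b)} The second term pays for the variation of the remainder $\varphi=g-\lambda g_{\hat k}$. The test density contributes $L$. The source density contributes $\lambda L$, and $\lambda\le4M/B$ wherever the local bound is not trivial.

\medskip
\noindent\textbf{(c)} The last term pays for points at which every source has little mass. Suppose that $H(x,\cdot)$ is uniform on the ball of radius $h$ about $x$, and that the best source gives the ball about $\tilde X_{n+1}$ mass of order $h^d$. For fixed $K$ and $\delta=1/\neff$, this term is zero once $\neff h^d\gg\log\neff$. The corresponding condition in Corollary~\ref{cor:original} is $\neff h^{2d}\gg\log\neff$.

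\begin{remark}[Comparison with the original proof]
Up to the factor $\E_zg$, the quantity $\E_z\varphi_+$ of Section~\ref{sec:approach} is the total variation distance between the localized test and source laws. Both proofs thus estimate the same quantity, and they differ in how they do so. \citet{hcc2026} expand the distance by Bayes' formula and changes of measure. They dominate it by a multiple of the two-sample functional $\E|g(X)g_k(X')-g_k(X)g(X')|$, control that multiple through a density with a random index, and recombine the estimates in a different way for each form of the theorem. This is the content of their Lemmas~B.3 and~B.4, which make up most of their proof. Here the same work is done by Steps~2 and~3 of Appendix~\ref{app:main} and, for the general form, by the short variant of Step~3 in Appendix~\ref{app:general}.
\end{remark}

\section{Discussion}

The finite-sample coverage of \texttt{MS-RLCP} rests on three facts. Calibration gives a linear inequality for the local miscoverage. The selected source usually has more than half the best local mass. A Lipschitz function with local mean zero is small on average. The algorithm enters only through the first two facts, so the argument applies to any other calibration and selection rules that satisfy them. It uses neither the symmetry of $H$ nor any property of the Euclidean distance beyond its being a metric.

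We do not claim that the constants are optimal. \citet{hcc2026} also prove a separate asymptotic result on test-conditional coverage, under assumptions on the score distributions, which we do not revisit.

\appendix
\part*{Appendix}

\section{Proof of results from Section~\ref{sec:theory}}\label{app:proof}

Let $\bar\mu(z)=\int H(x,z)\dd\bar P_X(x)$ be the density of $\tilde X$ under $\bar\E$. We consider only points $z$ at which $\bar\mu(z)>0$ and $H(\cdot,z)\le\|H\|_\infty$ holds $\bar P_X$-almost everywhere. By Fubini's theorem and Assumption~\ref{ass:main}, both $\tilde X$ and $\tilde X_{n+1}$ are almost surely such points. Define the local average
\[
\E_zF=\frac1{\bar\mu(z)}\int F(x)H(x,z)\dd\bar P_X(x)=\bar\E[F(X)\mid\tilde X=z]
\]
and the local means
\[
m=\E_zg,\qquad m_k=\E_zg_k=\frac{\mu_k(z)}{\bar\mu(z)},\qquad m_*=\max_{k\in[K]}m_k.
\]
As a function of $z$, the product $m\bar\mu$ is the density of $\tilde X_{n+1}$.

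Given $z$ and $\cD_\train$, the index $\hat k=\hat k(z)$ and the score $s_{\hat k}$ are fixed. Let $\psi(x)$ be the probability that $Y\notin\hat C_{\hat k}(x,z)$, over the calibration data and an independent $Y\sim P_{Y\mid X=x}$. The \emph{local excess miscoverage} is
\[
e=\E_z[g(\psi-\alpha)],\qquad\text{and it always satisfies}\quad e\le m\le M.
\]
We call the selection \emph{good} if $m_{\hat k}>m_*/2$.

\subsection{Proof of Theorem~\ref{thm:lipschitz}}\label{app:main}

The first two steps use only Assumption~\ref{ass:main} and the two lemmas of Appendix~\ref{app:lemmas}.

\paragraph{Step 1: Reduction to a good selection.}
Suppose that $R\ge0$ is a nonrandom function such that $e\le R(z)$ whenever the selection is good. Using $e\le m$ otherwise, Lemma~\ref{lem:selection} gives
\[
\E_{\cD_\train}[e]\le R(z)+m\bigl(\delta+\one\{\mu_*(z)\le\tau_\delta\}\bigr).
\]
The pair $(X_{n+1},\tilde X_{n+1})$ is independent of the data and has density $g(x)H(x,z)$ with respect to $\bar P_X\otimes\mu$. Hence
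\begin{align}
\P\bigl(Y_{n+1}\notin\hat C_n(X_{n+1})\bigr)-\alpha
&=\int\E_{\cD_\train}[e]\,\bar\mu(z)\dd\mu(z)\notag\\
&\le\bar\E R(\tilde X)+\delta+\P\bigl(\mu_*(\tilde X_{n+1})\le\tau_\delta\bigr).\label{eq:reduction}
\end{align}

\paragraph{Step 2: Cancellation.}
Fix $z$ and $\cD_\train$ for which the selection is good, and set
\begin{equation}\label{eq:lambda}
\lambda=\frac{m}{m_{\hat k}}\in\Bigl[0,\frac{2M}{m_*}\Bigr],
\qquad
\varphi=g-\lambda g_{\hat k},
\qquad
\varphi_\pm=\max\{\pm\varphi,0\}.
\end{equation}
Lemma~\ref{lem:calibration} gives $\E_z[g_{\hat k}(\psi-\alpha)]\le0$. Since $\E_z\varphi=0$ and $0\le\psi\le1$,
\begin{equation}\label{eq:cancel}
e\le\E_z[\varphi(\psi-\alpha)]=\E_z[\varphi\psi]\le\E_z\varphi_+=\E_z\varphi_-.
\end{equation}

\paragraph{Step 3: Smoothness.}
Let $r=\E_z\|\cdot-z\|_2$. Both $\varphi_+$ and $\varphi_-$ are $(1+\lambda)L$-Lipschitz, and one of them vanishes at $z$. So \eqref{eq:cancel} gives $e\le(1+\lambda)Lr$. By \eqref{eq:max},
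\[
B=\E_z\max_kg_k\le\max_kg_k(z)+Lr\le m_*+2Lr.
\]
If $Lr\le B/4$, then $m_*\ge B/2$ and hence $\lambda\le4M/B$. If $Lr>B/4$, then $e\le M\le4MLr/B$. In both cases $e\le R(z):=L(1+4M/B)\,r$. Since $\bar\E R(\tilde X)=L(1+4M/B)\,\bar\E\|X-\tilde X\|_2$, the theorem follows from \eqref{eq:reduction}.\hfill$\square$

\subsection{Supporting lemmas and their proofs}\label{app:lemmas}

The first lemma is the validity of RLCP \citep[Proposition~1]{hore2025}, written as a moment inequality. The proof follows \citet{harrison2012}.

\begin{lemma}[Calibration]\label{lem:calibration}
For fixed $z$ and $\cD_\train$, we have $\E_z[g_{\hat k}(\psi-\alpha)]\le0$.
\end{lemma}

\begin{proof}
Let $(X_i,Y_i)$, $1\le i\le N$, be the calibration sample of source $\hat k$, and let $(X_0,Y_0)$ be one more independent draw from $P_{\hat k}$. With all indices running over $0,\dots,N$, put
\[
W_i=H(X_i,z),\qquad S_i=s_{\hat k}(X_i,Y_i),\qquad
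I_i=\one\Bigl\{\sum_{j:\,S_j\ge S_i}W_j\le\alpha\sum_jW_j\Bigr\}.
\]
Then $\sum_iW_iI_i\le\alpha\sum_iW_i$. This is trivial if every $I_i$ is zero, and otherwise it follows from the defining inequality at an index with the smallest score among those with $I_i=1$. The $N+1$ pairs are i.i.d., so symmetry gives $\E[W_0(I_0-\alpha)]\le0$. When $W_0>0$, \eqref{eq:quantile} shows that $I_0=1$ exactly when $S_0>\hat q_{\hat k}(X_0,z)$, that is, when $Y_0\notin\hat C_{\hat k}(X_0,z)$. Therefore $\E[W_0(I_0-\alpha)]=\bar\mu(z)\,\E_z[g_{\hat k}(\psi-\alpha)]$.
\end{proof}

The second lemma is a standard exponential moment calculation \citep{chernoff1952,hoeffding1963}. For the box kernel, an estimate of the same order appears in the conditional coverage analysis of \citet[Appendix~C]{hcc2026}.

\begin{lemma}[Selection]\label{lem:selection}
If $\mu_*(z)>\tau_\delta$, then the selection at $z$ is good with probability at least $1-\delta$ over $\cD_\train$.
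\end{lemma}

\begin{proof}
Put $\hat p_k=\hat\mu_k(z)/\|H\|_\infty$ and $p_k=\mu_k(z)/\|H\|_\infty$, and let $p=p_j\in(0,1]$ be the largest of the $p_k$. For $\theta>0$ and $w\in[0,1]$, convexity gives $\theta^w\le1+(\theta-1)w$. By Jensen's inequality and independence,
\[
\E\,\theta^{\neff\hat p_k}
\le\bigl(\E\,\theta^{n_{k,\train}\hat p_k}\bigr)^{\neff/n_{k,\train}}
\le\bigl(1+(\theta-1)p_k\bigr)^{\neff}.
\]
If $p_k\le p/2$, then $k\ne j$. Taking $\theta=3/2$ for source $k$ and $\theta=2/3$ for source $j$, we get
\[
\P(\hat k=k)
\le\E\,(3/2)^{\neff(\hat p_k-\hat p_j)}
\le\Bigl[\Bigl(1+\frac p4\Bigr)\Bigl(1-\frac p3\Bigr)\Bigr]^{\neff}
\le\exp\Bigl(-\frac{\neff(p+p^2)}{12}\Bigr).
\]
By \eqref{eq:thresholds}, either $\neff\,p^2>8\log(2K/\delta)$ or $\neff\,p>12\log(K/\delta)$. Since $p\ge p^2$, the right side is at most $\delta/K$ in both cases. Summing over the sources with $p_k\le p/2$ proves the lemma.
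\end{proof}

\section{General finite-sample coverage guarantee for \texttt{MS-RLCP}}\label{app:general}

We now drop global smoothness. As in \citet{hcc2026}, take versions of the densities with $0\le g_k\le B$ and $0\le g\le M$ everywhere. For a measurable $A\subseteq\cX$, let $\omega_{\test,A}\in[0,\infty]$ be the Lipschitz seminorm of $g$ on $A$, and let $\omega_A$ be the largest of the Lipschitz seminorms of $g_1,\dots,g_K$ on $A$. For $\epsilon>0$, define the following functions of $(z,A,\epsilon)$:
\[
\Delta=\E_z\one_{A^c}+\E_z\one\{\|\cdot-z\|_2>\epsilon\},
\qquad
u=\frac{\omega_A\epsilon}{B}+\Delta,
\qquad
D=(1-2u)\vee\frac1K\le1.
\]

\begin{theorem}[General coverage guarantee]\label{thm:general}
Under Assumption~\ref{ass:main},
\begin{align*}
\P\bigl(Y_{n+1}\in\hat C_n(X_{n+1})\bigr)
\ge{}&1-\alpha-\inf_{0<\delta<1}\Bigl\{\delta+\P\bigl(\mu_*(\tilde X_{n+1})\le\tau_\delta\bigr)\Bigr\}\\
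&-\bar\E\Bigl[\inf_{A\subseteq\cX,\ \epsilon>0}\Bigl\{\omega_{\test,A}\,\epsilon+\frac{2Mu}{D}\Bigr\}\Bigr],
\end{align*}
where $u$ and $D$ are evaluated at $z=\tilde X$. The last expectation is an outer expectation if the infimum is not measurable.
\end{theorem}

Theorem~B.1 of \citet{hcc2026} is this inequality with $t_\delta$ in place of $\tau_\delta$, and with the expression in the last braces replaced by
\[
\frac{2\bigl(\frac MB\omega_A+\omega_{\test,A}\bigr)\epsilon+2M\Delta}
{\bigl(1-\frac{2\omega_A\epsilon}{B}-2\Delta\bigr)\vee\frac1K}
=\frac{2\omega_{\test,A}\,\epsilon}{D}+\frac{2Mu}{D}.
\]
It follows from Theorem~\ref{thm:general} because $\tau_\delta\le t_\delta$ and $D\le1$.

\begin{proof}
Only Step~3 of Appendix~\ref{app:main} changes, with midpoints taking the place of values at $z$. Fix $z$ and a good selection. Fix also $\epsilon$ and a set $A$ with finite seminorms, since other sets contribute $+\infty$ to the infimum. The set $V=\{x\in A:\|x-z\|_2\le\epsilon\}$ has diameter at most $2\epsilon$, and $\E_z\one_{V^c}\le\Delta$. On $V$, an $\ell$-Lipschitz function stays within $\ell\epsilon$ of the midpoint between its infimum and its supremum. Let $c_k\in[0,B]$ and $c$ be these midpoints for $g_k$ and $\varphi$, all taken to be zero if $V$ is empty.

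We have $\E_z\max_k|g_k-c_k|\le\omega_A\epsilon+B\Delta=Bu$, so \eqref{eq:max} gives
\[
B=\E_z\max_kg_k\le\max_kc_k+Bu\le m_*+2Bu.
\]
It also gives $B\le\sum_km_k\le Km_*$. Thus $m_*\ge BD$, and \eqref{eq:lambda} yields
\[
\lambda\le\frac{2M}{BD},\qquad|\varphi|\le\max\{M,\lambda B\}\le\frac{2M}{D}.
\]
If $c\le0$, then $\varphi_+\le(\omega_{\test,A}+\lambda\omega_A)\epsilon$ on $V$. If $c>0$, the same bound holds for $\varphi_-$. In either case, \eqref{eq:cancel} gives
\[
e\le(\omega_{\test,A}+\lambda\omega_A)\epsilon+\frac{2M\Delta}{D}
\le\omega_{\test,A}\,\epsilon+\frac{2Mu}{D}.
\]
Let $R(z)$ be the infimum of the right side over $A$ and $\epsilon$, apply \eqref{eq:reduction}, and take the infimum over $\delta$. Step~1 uses $R$ only as an upper bound on a bounded measurable function of $z$, so it remains valid with an outer expectation.
\end{proof}

\end{document}
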